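# Locally adaptive additive regression by $\ell_0$-penalized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A univariate regression estimator is locally adaptive if its accuracy at each point is dictated by the smoothness of the regression function near that point. We prove that this property is attainable in additive models with dependent covariates of unknown distribution. The estimator is least squares over free-knot splines, with a single penalty on the number of knots. Every component is estimated at every point within a constant factor of the ideal-bandwidth error of the univariate problem in which all other components are known. No undersmoothing, debiasing or density estimation is used. The bound holds for the global minimizer and for every fixed point of a polynomial-time knot insertion and deletion algorithm. It suffices that the components and the pairwise conditional densities of the covariates have finite $q$-variation for some $q<2$. The statement fails if either hypothesis is weakened to $q>2$.

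## 1 Introduction

### 1.1 Additive regression: local adaptivity

Consider $n$ independent, identically distributed observations from the model
$$y_i=\mu+f_1(X_{i1})+\dots+f_d(X_{id})+\epsilon_i,\qquad X_i\in[0,1)^d. \tag{1.1}$$
The dimension $d$ is fixed, the $f_j$ are bounded and measurable, and $\mathbb E[e^{t\epsilon_i}\mid X_i]\le e^{\sigma^2t^2/2}$ for all $t$. The covariates may be dependent, and their law is unknown.

For $d=1$, variable bandwidth methods [14, 15, 11] attain the error $(\log n/n)^{\alpha/(2\alpha+1)}$ wherever the local Hölder exponent is $\alpha$. Chatterjee, Goswami and Mukherjee [2] derived a new method of this kind from the optimality conditions of $\ell_0$-penalized least squares. They suggested that the penalized estimator might itself be locally adaptive with one tuning parameter, and they left multivariate regression for future work.

Additive models are the standard way to retain univariate rates with several covariates [23], and fitting them by selecting spline knots goes back to Friedman and Silverman [8, 9]. We ask whether the $\ell_0$-penalized fit estimates *each* component at *each* point as accurately as a locally adaptive smoother that is told all the other components.

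### 1.2 From $\ell_0$-penalized regression to decoupling

Suppose that $f_1$ is constant near $x$ and that $f_2$ is merely Lipschitz. Ignoring logarithms, the target error for $f_1(x)$ is $n^{-1/2}$, whereas $\hat f_2-f_2$ has size $n^{-1/3}$. The latter error leaks into $\hat f_1(x)$ through
$$\mathbb E[(\hat f_2-f_2)(X_2)\mid X_1=x].$$
Leakage of this kind is the classical reason for undersmoothing nuisance components [19].

The $\ell_0$ penalty controls it automatically. If a polynomial fit to the residuals on some interval explained a sum of squares much larger than the penalty $\lambda$, adding that fit would lower the criterion. As observed in [2], the threshold is the same for all intervals. Hence the normalized partial sums of the residuals, ordered along any covariate, are $\frac12$-Hölder with constant of order $\sqrt{\lambda/n}$. By Young's inequality, such a path can be integrated against any function of finite $q$-variation with $q<2$. Applied to the conditional densities of the covariates, this will bound the leakage by a multiple of $\sqrt{\lambda/n}$, which is the smallest local rate.

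There is a second difficulty. The fluctuating part of $\hat f_2-f_2$ acts as data-dependent noise for $\hat f_1$. Controlling it at all scales requires the pointwise bound that we are trying to prove. We break this circle by a contraction argument.

### 1.3 Contributions and related works

The known oracle properties in additive models rest on global smoothness or shape conditions. They cover smooth backfitting [16], two-step procedures built on an undersmoothed pilot [13, 12], monotone least squares [17], and componentwise $L_2$ rates for penalized least squares [25]. Spatially inhomogeneous components have been treated by wavelet thresholding [28] and trend filtering [20], with guarantees for mean squared error.

For $\ell_0$-penalized splines, mean squared error bounds are given in [21]. Xu, Cai and Tan [26] recently proved pointwise adaptation of CART for exponents at most one, under a sufficient impurity decrease condition. Peng [18] studies sup-norm rates of least squares estimators through local perturbations. We know of no earlier pointwise locally adaptive bound for (1.1) with an unknown dependent design.

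Several of our ingredients have precedents. The discrepancy measure is a variant of the one in [2] and is related to the multiresolution criterion of [4]. That one estimator can be rate optimal and also accurate in weak norms is the plug-in property of [1]; see [10] for hard thresholding. Our global bound in Stage 2 is in the spirit of forward–backward selection [29].

Our contributions are the following.

- We prove a pointwise oracle inequality for every component of the $\ell_0$-penalized additive spline of any order (Theorem 2.2).
- The inequality holds for all fits that satisfy three local optimality conditions. Such a fit can be computed in polynomial time (§4.1).
- We show that the variation exponent $2$ is the threshold for this statement, both for the design and for the components (Theorem 2.4).

### 1.4 Outline

Section 2 describes the estimator and states the results. Section 3 proves the oracle inequality in four stages. Section 4 contains the algorithm and the counterexamples. Section 5 lists what remains open.

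### 1.5 Notation and conventions

Fix an order $r\ge1$. *Polynomial* always means polynomial of degree less than $r$.

Let $N$ be the largest power of two not exceeding $n/\log^2n$. The *cells* are the intervals $[l/N,(l+1)/N)$, and a *grid interval* is a union of consecutive cells. Let $\mathcal P$ be the space of functions on $[0,1)$ that are polynomial on each cell. A function has $k$ *pieces* if it is polynomial on each of $k$ disjoint grid intervals and zero elsewhere. The *Legendre functions* of a grid interval $I\subset[0,1)$ are the $r$ Lebesgue-orthonormal polynomials on $I$, extended by zero.

On $\mathbb R^n$ we use the inner product $\langle z,z'\rangle=n^{-1}\sum_iz_iz_i'$ and its norm $\|\cdot\|$. A function of the $j$-th covariate is identified with its vector of values, and $\|z\|_J$ then denotes the norm of $(z_i1\{X_{ij}\in J\})_i$. The Lebesgue $L_2$ norm is $\|\cdot\|_2$. We write $P_n$ for the sample average and $P$ for the expectation over a fresh copy of $X$.

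The $q$-variation $\operatorname{var}_q(g)$ is the supremum of $(\sum_l|g(u_l)-g(u_{l-1})|^q)^{1/q}$ over increasing sequences $(u_l)$.

Constants $c,C$ depend only on $r$, $d$ and the design parameters $\kappa,q$ introduced below. Throughout, $n$ exceeds such a constant. An event holds *w.h.p.* if its probability is at least $1-n^{-3}$.

## 2 Description of the estimator and risk bounds

### 2.1 Formal description

A *knot set* $K$ is a multiset of points of $\{1/N,\dots,(N-1)/N\}$ with multiplicities at most $r$. Let $S(K)\subset\mathcal P$ be the space of splines of order $r$ with these knots. At a knot of multiplicity $m<r$ a spline is of class $C^{r-1-m}$, and at an $r$-fold knot it may jump. The $\ell_0$-penalized estimator minimizes
$$\sum_{i=1}^n\Big(y_i-\mu-\sum_jg_j(X_{ij})\Big)^2+\lambda\sum_j|K_j| \tag{2.1}$$
over $\mu$, the knot sets $K_j$ and $g_j\in S(K_j)$. Put
$$\tau=\sqrt{\lambda/n}.$$

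Let $\Pi_{j,I}$ be the orthogonal projection onto the vectors $(p(X_{ij})1\{X_{ij}\in I\})_i$ with $p$ a polynomial. The *discrepancy* of $z\in\mathbb R^n$ along covariate $j$ is the seminorm
$$T_j(z)=\max_{I}\|\Pi_{j,I}z\|,$$
where $I$ ranges over grid intervals.

**Definition 2.1.** A fit $\hat f=\hat\mu+\sum_j\hat f_j$ with $\hat f_j\in S(K_j)$ and residual vector $\xi=y-\hat f$ is *stable* if, for every $j$:

- **(S1)** $\xi$ is orthogonal to $S(K_j)$;
- **(S2)** $\|\hat f_j-g\|\ge\tau$ for all $t\in K_j$ and $g\in S(K_j-t)$, where $K_j-t$ has one copy of $t$ removed;
- **(S3)** $T_j(\xi)^2\le(2r+1)\tau^2$.

Every minimizer of (2.1) is stable. Indeed, (S1) is the set of normal equations. Given (S1), replacing $\hat f_j$ by $g\in S(K_j-t)$ raises $\|\xi\|^2$ by $\|\hat f_j-g\|^2$ and saves one knot, which gives (S2). Adding $\Pi_{j,I}\xi$ to $\hat f_j$ lowers $\|\xi\|^2$ by $\|\Pi_{j,I}\xi\|^2$ and costs at most $2r$ knots, which gives (S3).

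Components are identified only up to constants, so we compare them after centering at the design points. Equivalently, we choose the constants so that
$$e_j=\hat f_j-f_j\quad\text{satisfies}\quad P_ne_j=0.$$
Then $e_0=\hat\mu-\mu$ equals $P_n\epsilon$, by (S1).

### 2.2 The ideal local error

For $h\in\{1/N,2/N,\dots,1\}$, let $J(x,h)$ be the union of the cells in $[0,1)$ whose centers are at distance less than $h$ from the center of the cell of $x$. Then $J(x,h)\subset[x-h,x+h]$ and $h\le|J(x,h)|\le2h$. For a bounded function $f$, define
$$b(f,J)=\min_{p\text{ polynomial}}\ \sup_J|f-p|,\qquad \rho_f(x)=\min_h\Big\{b(f,J(x,h))+\sqrt{\frac{\lambda}{nh}}\Big\}.$$
For $\lambda\asymp\sigma^2\log n$, this is the usual bias plus noise bound for univariate local polynomial regression, at the best bandwidth for $x$. Write $\rho_j=\rho_{f_j}$ and
$$D=\tau^{-2}\sum_j\|\rho_j\|_2^2,\qquad V=\max_j\sup|f_j|.$$
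We have $\tau\le\rho_j\le V+\tau$, so $D\ge1$. The number $D$ measures how many polynomial pieces an ideal fit needs; see Lemma 3.3.

### 2.3 Pointwise risk bounds

We impose two conditions on the design.

- **(A)** $X$ has a density $\pi$ with $\kappa^{-1}\le\pi\le\kappa$ on $[0,1)^d$. Its marginals are denoted by $\pi_j$ and $\pi_{jk}$.
- **(B$_q$)** For all $j\ne k$ and all $u$, the function $v\mapsto\pi_{jk}(u,v)/\pi_k(v)$ has $q$-variation at most $\kappa$.

**Theorem 2.2 (Local oracle property).** *Assume (A) and (B$_q$) for some $q\in[1,2)$. There are constants $C_1,c_1,C_2$ with the following property. If*
$$\lambda\ge C_1(\sigma^2\log n+V^2)\qquad\text{and}\qquad D\le c_1\sqrt{n/\log n}, \tag{2.2}$$
*then with probability at least $1-n^{-2}$, every stable fit satisfies*
$$|\hat f_j(x)-f_j(x)|\le C_2\,\rho_j(x)\qquad\text{for all }j\text{ and all }x\in[0,1).$$

**Corollary 2.3.** *Assume (A) and (B$_q$) with $q<2$, and let every $f_j$ have finite $q$-variation. Fix $\sigma>0$ and take $\lambda=2C_1\sigma^2\log n$. Then (2.2) holds for all large $n$. On the event of Theorem 2.2,*
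$$|\hat f_j(x)-f_j(x)|\le C\Big(L^{\frac1{2\alpha+1}}\Big(\frac{\sigma^2\log n}n\Big)^{\frac\alpha{2\alpha+1}}+\sigma\sqrt{\frac{\log n}{ns}}+LN^{-\alpha}\Big)$$
*simultaneously for all $j$, $x$, $\alpha>0$, $L\ge0$ and $s\in[1/N,1]$ such that some polynomial $p$ satisfies $|f_j(u)-p(u)|\le L|u-x|^\alpha$ for $|u-x|\le s$.*

Some comments are in order.

- The bound for $f_j(x)$ involves only the behavior of $f_j$ near $x$. The other components enter only through (2.2). They may have jumps, cusps, or any Hölder exponent above $1/2$.
- The first two terms in Corollary 2.3 are those of the univariate bound in [2]. The third comes from the grid and is of lower order for fixed $L$ and $\alpha$.
- The logarithm is needed for adaptation even when the other components are known [14].
- The dependence between covariates need not be weak, since $\kappa$ is arbitrary. The density may be discontinuous.
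- Summing over $j$ bounds the error of the whole regression function at $(x_1,\dots,x_d)$ by $C\sum_j\rho_j(x_j)$.

Neither variation exponent can exceed $2$. In the next theorem $f_1=0$, so $\rho_1\equiv\tau$.

**Theorem 2.4 (Sharpness).** *Let $d=2$, $q>2$ and $\sigma>0$, and let $\lambda=C\sigma^2\log n$ with $C$ sufficiently large. There is $\gamma>0$ for which the following hold with probability tending to one.*

*(a) There is a sequence of designs satisfying (A) and (B$_q$) with $\kappa=2$, and components with $f_1=0$ and $\operatorname{var}_1(f_2)\le1$, for which every stable fit has $\sup|e_1|\ge n^\gamma\tau$.*

*(b) For the uniform design, there is a sequence of components with $f_1=0$ and $\operatorname{var}_q(f_2)\le1$ for which some stable fit has $\sup|e_1|\ge n^\gamma\tau$.*

## 3 Proof of the main result

For $j\ne k$, define
$$(E_{jk}g)(u)=\mathbb E[g(X_k)\mid X_j=u],\qquad W_{jk}g=g(X_k)-(E_{jk}g)(X_j).$$
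Condition (A) gives $\sup|E_{jk}g|\le C\|g\|_2$. Comparing variances with those under the uniform law gives Stone's inequality [23]:
$$\operatorname{Var}\Big(\sum_jg_j(X_j)\Big)\ge\kappa^{-2}\sum_j\operatorname{Var}g_j(X_j). \tag{3.1}$$
The following lemma is proved in §3.1.

**Lemma 3.1.** *W.h.p. the following hold.*

1. *$\frac12Pg^2\le\|g\|^2\le2Pg^2$ for all $g=\sum_jg_j(X_j)$ with $g_j\in\mathcal P$.*
2. *$T_j(\epsilon)\le C\sigma\sqrt{\log n/n}$ for all $j$.*
3. *$|\langle g(X_j),W_{jk}u\rangle|\le C(\log n)^{-1/2}\|g(X_j)\|\,\|u(X_k)\|$ for all $j\ne k$ and $g,u\in\mathcal P$.*

We work on this event. By part 2, taking $C_1$ large makes $T_j(\epsilon)/\tau$ as small as we wish. By part 1, for grid intervals $I\subset[0,1)$, polynomials $p$ and bounded functions $g$,
$$\sup_I|p|\le C|I|^{-1/2}\|p\|_I,\qquad\|g\|_I\le C|I|^{1/2}\sup_I|g|,\qquad T_j(z)\le C\max_\varphi|\langle z,\varphi(X_j)\rangle|, \tag{3.2}$$
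where $\varphi$ ranges over all Legendre functions. If $g$ has $k$ pieces, the Cauchy–Schwarz inequality gives
$$|\langle z,g(X_j)\rangle|\le\sqrt k\,T_j(z)\,\|g\|. \tag{3.3}$$

**Stage 1: One component under an arbitrary perturbation.** This stage is deterministic. Fix a stable fit and an index $j$. Write $g=\hat f_j$, $K=K_j$ and $T=T_j$.

We use standard facts about B-splines [5, Chapter 5]. List the knots as $t_1\le t_2\le\cdots$, including $r$ copies of each endpoint. The B-splines $B_l$ form a nonnegative basis of $S(K)$ and sum to one. Each $B_l$ is determined by $t_l,\dots,t_{l+r}$ and is supported on $I_l=[t_l,t_{l+r}]$. If $\sum_la_lB_l$ equals a polynomial $p$ on a nondegenerate knot interval inside $I_l$, the de Boor–Fix formula [3] gives
$$|a_l|\le C\sup_{I_l}|p|. \tag{3.4}$$
Choosing the longest knot interval in $I_l$ yields $a_l^2|I_l|\le C\|\sum_ia_iB_i\|_{[t_l,t_{l+r})}^2$.

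**Lemma 3.2.** *Let $J$ be a grid interval, $p$ a polynomial and $\Delta=(g-p)1_J$. If the closure $\bar J$ contains $k$ knots of $K$, then*
$$\tau^2k\le C(\tau^2+\|\Delta\|^2)\qquad\text{and}\qquad|\langle\xi,\Delta\rangle|\le C\tau\|\Delta\|.$$

*Proof.* Write $g-p=\sum_la_lB_l$ and let $\Lambda=\{l:I_l\subset\bar J\}$. The supports have bounded overlap, so $\sum_{l\in\Lambda}a_l^2|I_l|\le C\|\Delta\|^2$.

For $t_i\in K$, the spline $g-\sum_{l=i-r}^ia_lB_l$ belongs to $S(K-t_i)$. Hence (S2) gives $\tau^2\le C\sum_{l=i-r}^ia_l^2|I_l|$. For all but at most $2r$ of the knots in $\bar J$, these indices lie in $\Lambda$. Summing over those knots proves the first claim.

The spline $v=\sum_{l\in\Lambda}a_lB_l$ belongs to $S(K)$ and satisfies $\|v\|\le C\|\Delta\|$. The difference $\Delta-v$ has at most $r$ pieces at each end of $J$ and vanishes elsewhere. By (S1), $\langle\xi,\Delta\rangle=\langle\xi,\Delta-v\rangle$. Now apply (3.3) and (S3). ∎

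Suppose that the partial residual has a decomposition
$$g+\xi=f(X_j)+\zeta+w,\qquad T(\zeta)\le c_0\tau, \tag{3.5}$$
where $f$ is any bounded function, $w\in\mathbb R^n$ is arbitrary, and $c_0$ is a small constant. Then $\|\Delta\|^2=\langle f-p+w+\zeta-\xi,\Delta\rangle$. Lemma 3.2 and (3.3) bound the term involving $\zeta$ by $Cc_0(\tau+\|\Delta\|)\|\Delta\|$. For small $c_0$ we obtain
$$\|g-p\|_J\le C(\tau+\|f-p\|_J+\|w\|_J), \tag{3.6}$$
with $C$ independent of $c_0$.

We apply (3.6) on ideal windows. Let $h_x$ be the largest $h$ with $b(f,J(x,h))\le\tau/\sqrt h$, and put $h_x=1/N$ if there is none. Let $J_x=J(x,h_x)$, let $p_x$ attain $b(f,J_x)$, and set
$$\delta_x=b(f,J_x)+\tau/\sqrt{h_x}.$$

**Lemma 3.3.** *We have $\delta_x\le3\rho_f(x')$ for all $x'\in J_x$. Moreover, there is $f^\circ$ with at most $18\tau^{-2}\|\rho_f\|_2^2$ pieces such that $|f^\circ-f|\le3\rho_f$.*

*Proof.* If no bandwidth is admissible at $x$, then $J_x$ is one cell and $\delta_x\le2b(f,J_x)\le2\rho_f(x')$.

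Otherwise $\delta_x\le2\tau/\sqrt{h_x}$, and it suffices to show that $\rho_f(x')\ge\tau/\sqrt{2h_x}$. For $h\le2h_x$, the noise term is at least this large. For $h>2h_x$, we have $J(x',h)\supset J(x,h_x+1/N)$, so the bias term is at least this large by maximality of $h_x$.

It follows that $\int_{J_x}\rho_f^2\ge\tau^2/9$. A minimal cover of $[0,1)$ by windows $J_x$ covers no point more than twice, so it has at most $18\tau^{-2}\|\rho_f\|_2^2$ members. Trim them to be disjoint and use $p_x$ on each. ∎

The next proposition says that $g$ obeys the pointwise oracle bound after a correction whose norm is at most a multiple of $\|w\|$.

**Proposition 3.4.** *If (3.5) holds with $c_0$ small enough, there is $\tilde g$ with at most $|K|+1+C\|w\|^2/\tau^2$ pieces such that*
$$|\tilde g-f|\le C\rho_f\ \text{ on }[0,1),\qquad\|g-\tilde g\|\le C\|w\|.$$
*In particular, $|g-f|\le C\rho_f$ when $w=0$.*

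*Proof.* Call $x$ *good* if $\|w\|_{J_x}\le\delta_x\sqrt{h_x}/10$, and *bad* otherwise. We first prove that
$$|g(x)-p_x(x)|\le C\delta_x\qquad\text{for good }x. \tag{3.7}$$
Write $h=h_x$. By (3.6), $\|g-p_x\|_{J_x}\le C\delta_x\sqrt h$. If $Nh\le m_0$, for a constant $m_0\ge1$ chosen below, then (3.7) follows from (3.2) on the cell of $x$.

Assume $Nh>m_0$. Then $h$ is admissible, so $\delta_x\sqrt h\le2\tau$. Subtract $p_x$ from $f$ and $g$, extend both by zero outside $[0,1)$, and count $0$ and $1$ as $r$-fold knots. On the untruncated window $J'$ of $2Nh-1$ cells around $x$,
$$|f|\le\tau/\sqrt h,\qquad\|g\|_{J'}\le C\tau,\qquad\|w\|_{J'}\le\tau/5.$$
By Lemma 3.2, $J'$ contains at most $k_0$ knots, where the constant $k_0$ does not depend on $c_0$ or $m_0$.

*Isolating the knots near $x$.* Let $R$ be a large integer and $m_0=(2R+1)^{k_0+1}$. Let $m$ be the largest odd integer not exceeding $Nh/m_0$. For $0\le l\le k_0+1$, let $H_l\subset J'$ consist of $m(2R+1)^l$ cells centered at the cell of $x$.

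One of the $k_0+1$ sets $H_{l+1}\setminus H_l$ contains no knot. For this $l$, put $H=H_l$ and $H^+=H_{l+1}$. Then $h/(3m_0)\le|H|\le h/(2R+1)$. On the two intervals forming $H^+\setminus H$, the spline $g$ equals polynomials $p_-$ and $p_+$. Each of these intervals has length $R|H|\ge|H^+|/3$, so (3.2) gives
$$\sup_{H^+}|p_\pm|\le C\tau(R|H|)^{-1/2},$$
with $C$ independent of $R$.

*Joining the two polynomials.* Take any multiset of $r$ points in $H$. The splines on $H^+$ with these knots have a basis of $2r$ B-splines. The first $r$ span the polynomials on the leftmost knot interval and vanish on the rightmost one. The last $r$ do the opposite. So exactly one such spline $G$ agrees with $p_-$ on the left and with $p_+$ on the right. By (3.4),
$$\sup_H|G|\le C\tau(R|H|)^{-1/2}. \tag{3.8}$$
If $H$ contains at most $r$ knots, then $g=G$ on $H$ for a suitable multiset, and (3.7) follows.

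*Excluding more than $r$ knots.* Suppose that $H$ contains more than $r$ knots. Since $|H|<1$, one of them is a knot $t\in K$. Build $G$ from $r$ of the others. Let $g^\circ$ equal $G$ on $H$ and $g$ elsewhere. Then $g^\circ\in S(K-t)$, so $u=g-g^\circ$ satisfies $\|u\|\ge\tau$ by (S2).

On the other hand, $u\in S(K)$ is supported in $H$ and has at most $k_0+1$ pieces. By (S1), $\|u\|^2=\langle f-G+w+\zeta,u\rangle$. Hence (3.2), (3.3) and (3.8) give
$$\|u\|\le\Big(CR^{-1/2}+\tfrac15+c_0\sqrt{k_0+1}\Big)\tau.$$
This is a contradiction for $R$ large and $c_0$ small, and (3.7) is proved.

*Bad points.* If $x$ is bad, then $\|w\|_{J_x}>\tau/10$, and (3.6) gives $\|g-p_x\|_{J_x}\le C\|w\|_{J_x}$. Choose a minimal subfamily of the bad windows with the same union. It covers no point more than twice, so it has at most $200\|w\|^2/\tau^2$ members. Trim them to be disjoint. Set $\tilde g=p_x$ on each of them and $\tilde g=g$ elsewhere. The claims now follow from (3.7) and Lemma 3.3. ∎

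**Stage 2: A global bound.** Let $f_j^\circ$ be the approximation of $f_j$ from Lemma 3.3. These functions have at most $18D$ pieces in total. Since $\rho_j$ is constant on cells, $\|f_j-f_j^\circ\|\le C\tau\sqrt D$.

**Proposition 3.5.** *Every stable fit satisfies*
$$\sum_j|K_j|\le CD,\qquad\|\hat f_j-f_j^\circ\|+\|e_j\|_2\le C\tau\sqrt D.$$

*Proof.* Let $\Delta_j$ be $\hat f_j-f_j^\circ$ minus its sample mean. This mean equals $P_n(f_j-f_j^\circ)$, so its size is at most $C\tau\sqrt D$. Put $s^2=\sum_j\|\Delta_j\|^2$. Applying Lemma 3.2 on each piece of each $f_j^\circ$ and summing gives
$$\tau^2\sum_j|K_j|\le C(\tau^2D+s^2),\qquad\sum_j|\langle\xi,\Delta_j\rangle|\le C\tau\sqrt D\,s.$$
The first inequality and (3.3) give $\sum_j|\langle\epsilon,\Delta_j\rangle|\le CC_1^{-1/2}(\tau\sqrt D+s)s$.

The centered vector $\sum_j\Delta_j$ differs by a constant from $\epsilon-\xi+\sum_j(f_j-f_j^\circ)$. By (3.1) and Lemma 3.1,
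$$cs^2\le\Big\|\sum_j\Delta_j\Big\|^2\le C\tau\sqrt D\,s+CC_1^{-1/2}s^2.$$
For large $C_1$ this yields $s\le C\tau\sqrt D$, and the claims follow. ∎

**Stage 3: The other components create no noise.** Define the *leakage*
$$m_j=e_0+\sum_{k\ne j}E_{jk}e_k.$$
The partial residual for component $j$ is
$$\hat f_j+\xi=(f_j-m_j)(X_j)+\epsilon-\sum_{k\ne j}W_{jk}e_k. \tag{3.9}$$
Since $|e_0|\le T_j(\epsilon)\le\tau$, Proposition 3.5 gives the preliminary bound $\sup|m_j|\le C\tau\sqrt D$.

For a constant $A\ge18$ fixed below, put $\bar\rho_k=A(\rho_k+\tau\sqrt D)$ and define the deterministic classes
$$\mathcal V_k=\{g-f_k:\ g\text{ has at most }AD\text{ pieces},\ |g-f_k|\le\bar\rho_k\}.$$
Also put
$$\eta=D\sqrt{\frac{\log n}n}+\frac V{\sqrt\lambda}+\frac1{\sqrt n},\qquad\omega_j(I)=|I|+\frac1{\tau^2D}\sum_kP\big[1_I(X_j)\bar\rho_k(X_k)^2\big].$$
By (2.2), we can make $\eta$ as small as we wish. The measure $\omega_j$ has total mass at most $CA^2$. The next lemma is proved in §3.1.

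**Lemma 3.6.** *W.h.p., for all $k$, all $v\in\mathcal V_k$ and all grid intervals $I$,*
$$T_j(W_{jk}v)\le C(A)\eta\tau\qquad(j\ne k), \tag{3.10}$$
$$\big|(P_n-P)[1_I(X_j)v(X_k)]\big|\le C(A)\eta\tau\sqrt{\omega_j(I)}\qquad(\text{all }j). \tag{3.11}$$

We work on this event as well. Membership of $e_k$ in $\mathcal V_k$ is a pointwise statement, so it does not follow from Stage 2. We obtain it by iteration.

**Proposition 3.7.** *For a suitable constant $A$, every stable fit has $e_k\in\mathcal V_k$ for all $k$. Consequently,*
$$|e_j(x)|\le C\big(\rho_j(x)+\sup|m_j|\big)\qquad\text{for all }j\text{ and }x. \tag{3.12}$$

*Proof.* Suppose we have functions $g_k$ with $g_k-f_k\in\mathcal V_k$ and
$$s:=\max_k\|\hat f_k-g_k\|\le\max_k\|\hat f_k-f_k^\circ\|.$$
The choice $g_k=f_k^\circ$ qualifies. Fix $j$, and let $w$ be the orthogonal projection of $-\sum_{k\ne j}W_{jk}(\hat f_k-g_k)$ onto $\{u(X_j):u\in\mathcal P\}$. Lemma 3.1 gives $\|w\|\le Cs/\sqrt{\log n}$.

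The part orthogonal to this space has zero discrepancy along covariate $j$. Thus (3.9) has the form (3.5), with $f=f_j-m_j$ and
$$T_j(\zeta)\le T_j(\epsilon)+\sum_{k\ne j}T_j\big(W_{jk}(g_k-f_k)\big)\le c_0\tau/2. \tag{3.13}$$
The last step uses (3.10), and holds once $C_1$, $c_1$ and $n$ are chosen in terms of $A$.

Apply Proposition 3.4, noting that $\rho_{f_j-m_j}\le\rho_j+\sup|m_j|$. It gives $\tilde g_j$ with at most $CD$ pieces such that
$$|\tilde g_j-f_j|\le C(\rho_j+\tau\sqrt D),\qquad\|\hat f_j-\tilde g_j\|\le\frac{Cs}{\sqrt{\log n}}\le\frac s2.$$
These constants do not depend on $A$, and we fix $A$ larger than them. Then $\tilde g_j-f_j\in\mathcal V_j$ for every $j$, and $s$ has been halved.

Repeating the step gives functions converging to $\hat f_k$ in the finite-dimensional space $\mathcal P$. The class $\mathcal V_k$ is closed, so $e_k\in\mathcal V_k$. Finally take $g_k=\hat f_k$. Then $w=0$, and Proposition 3.4 gives (3.12). ∎

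**Stage 4: The other components create no bias.** This is the only stage that uses (B$_q$).

**Proposition 3.8.** *Every stable fit satisfies $\sup|m_j|\le C\tau$ for all $j$.*

*Proof.* Let $e=e_0+\sum_ke_k(X_k)$ and $\psi_j=\mathbb E[e\mid X_j]=e_j+m_j$. At the design points $e=\epsilon-\xi$. Hence (S3) gives $|P_n[1_I(X_j)e]|\le C\tau\sqrt{|I|}$. By Proposition 3.7, (3.11) and $|e_0|\le\tau$,
$$\Big|\int_I\psi_j\pi_j\Big|=\big|P[1_I(X_j)e]\big|\le C\tau\sqrt{\omega_j(I)} \tag{3.14}$$
for every grid interval $I$. Since $\omega_j$ has bounded mass, the sequence $U_l=\int_0^{l/N}\psi_j\pi_j$ satisfies $\operatorname{var}_2(U)\le C\tau$.

Young's inequality [27] states that, for $q<2$ and finite sequences $a$ and $U$,
$$\Big|\sum_la_{l-1}(U_l-U_{l-1})\Big|\le C(q)\big(|a_0|+\operatorname{var}_q(a)\big)\operatorname{var}_2(U).$$
Let $a$ be a function with $\sup|a|+\operatorname{var}_q(a)\le C$. In the integral $\int a\psi_j\pi_j$, replace $a$ on each cell by its value at the left endpoint. By the Cauchy–Schwarz inequality, the change is at most
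$$C\operatorname{var}_2(a)N^{-1/2}\|\psi_j\|_2\le C\tau\sqrt{D/N}\le C\tau.$$
Therefore $|\int a\psi_j\pi_j|\le C\tau$. Taking for $a$ the conditional densities in (B$_q$), we conclude that
$$\sup|E_{jk}\psi_k|\le C\tau\qquad(j\ne k). \tag{3.15}$$

It remains to pass from $\psi_k$ to $e_k$. Let a bar denote centering under $P$. By (3.11), $|Pe_k|=|(P-P_n)e_k|\le C\tau$. So centering changes $m_j$ and $\psi_j$ by at most $C\tau$.

Put $Z=\sum_k\bar m_k(X_k)$. Since $\bar m_j=\sum_{k\ne j}E_{jk}\bar e_k$,
$$\mathbb E[Z\mid X_j]=\bar m_j+\sum_{k\ne j}E_{jk}\bar m_k=\sum_{k\ne j}E_{jk}\bar\psi_k. \tag{3.16}$$
By (3.15), the right side is uniformly bounded by $C\tau$. Hence (3.1) gives
$$c\sum_j\|\bar m_j\|_2^2\le PZ^2=\sum_jP\big[\bar m_j\,\mathbb E[Z\mid X_j]\big]\le C\tau\sum_j\|\bar m_j\|_2.$$
Thus $\|\bar m_k\|_2\le C\tau$, and so $\sup|E_{jk}\bar m_k|\le C\tau$. Substituting this in (3.16) gives $\sup|\bar m_j|\le C\tau$. ∎

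*Proof of Theorem 2.2.* The events of Lemmas 3.1 and 3.6 do not depend on the fit, and their intersection has probability at least $1-n^{-2}$. On it, combine (3.12), Proposition 3.8 and $\rho_j\ge\tau$. ∎

*Proof of Corollary 2.3.* Let $f=f_j$ and $v=\operatorname{var}_q(f)$. For dyadic $h\in[1/N,1]$, let $\Omega_h$ be the set of $x$ for which the oscillation of $f$ on $J(x,h)$ exceeds $\tau/\sqrt h$. At most $(v\sqrt h/\tau)^q$ such windows can be disjoint. A minimal cover splits into two disjoint families, so
$$|\Omega_h|\le\min\{1,\,4h(v\sqrt h/\tau)^q\}.$$
Considering the smallest $h$ with $x\in\Omega_h$, if there is one, gives
$$\rho_f(x)^2\le C\Big(\tau^2+\operatorname{osc}(f,J(x,1/N))^2+\sum_h\frac{\tau^2}h1_{\Omega_h}(x)\Big).$$
Integrating and summing two geometric series,
$$\tau^{-2}\|\rho_f\|_2^2\le C\Big(1+\frac{v^2}{N\tau^2}+(v/\tau)^{2q/(2+q)}\Big)=O\big(n^{q/(2+q)}\big).$$
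Since $q/(2+q)<1/2$, condition (2.2) holds for large $n$.

Under the local Hölder condition, $\rho_j(x)\le Lh^\alpha+\tau\sqrt{2/h}$ for every real $h\in[1/N,s]$. Take the point of this range nearest to $(\tau/L)^{2/(2\alpha+1)}$. ∎

### 3.1 Some concentration estimates

*Proof of Lemma 3.1.* By (3.1), the functions in part 1 satisfy $\sup g^2\le CN\,Pg^2$. They form a space of dimension at most $drN$. The matrix Chernoff inequality [24, Theorem 1.1] shows that part 1 fails with probability at most $2drNe^{-cn/N}$, and $n/N\ge\log^2n$.

For part 2, condition on the design. Apply the sub-Gaussian tail bound to an orthonormal basis of the range of each $\Pi_{j,I}$. There are at most $drN^2$ such vectors.

For part 3, let $a(u)\in\mathbb R^{rN}$ list the Legendre functions of the cells, and let $b=a(X_k)-\mathbb E[a(X_k)\mid X_j]$. Both $a(X_j)$ and $b$ have Euclidean norm at most $C\sqrt N$, and their second moment matrices have norm at most $C$. The matrix $a(X_j)b^\top$ is therefore centered, with norm and variance parameter at most $CN$. By the matrix Bernstein inequality [24, Theorem 1.6], its sample average has norm at most $C\sqrt{N\log n/n}\le C(\log n)^{-1/2}$, with probability at least $1-n^{-4}$. Part 1 converts Lebesgue norms into empirical ones. ∎

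*Proof of Lemma 3.6.* We use a standard truncation bound. Let $\mathcal G$ be a class with envelope $F$. Suppose that it has a subset of size at most $e^H$, with $H\ge\log n$, that approximates every member pointwise within $F/n$. Then, with probability at least $1-n^{-6}$,
$$\sup_{g\in\mathcal G}|(P_n-P)g|\le C\Big(\sqrt{PF^2\,H/n}+\sup F\,\frac{\log n}n\Big). \tag{3.17}$$
To see this, put $t=\sqrt{nPF^2/H}$. On the finite subset, Bernstein's inequality and a union bound control $g1\{F\le t\}$ by $C(\sqrt{PF^2H/n}+tH/n)$. The remaining part is dominated by the single function $F1\{F>t\}$. Its mean is at most $PF^2/t$, and by Bernstein's inequality its sample mean is at most $2PF^2/t+C\sup F\,\log n/n$. The approximation costs at most $2\sup F/n$. This proves (3.17).

For the rest of the proof, constants may depend on $A$. There are at most $n^{2AD}$ choices for the pieces in the definition of $\mathcal V_k$. For each choice, the class lies in the unit ball of the norm $\sup(|v|/\bar\rho_k)$ in a space of dimension at most $rAD+1$. Hence $\mathcal V_k$ has a subset of size $e^{CD\log n}$ that approximates it within $\bar\rho_k/n$. Moreover, $\|\bar\rho_k\|_2\le C\tau\sqrt D$ and $\sup\bar\rho_k\le C(V+\tau)$.

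For a Legendre function $\varphi$, apply (3.17) to the centered functions $\varphi(X_j)W_{jk}v$, with envelope
$$F=|\varphi(X_j)|\big(\bar\rho_k(X_k)+(E_{jk}\bar\rho_k)(X_j)\big).$$
Condition (A) gives $PF^2\le C\tau^2D$, and $\sup F\le C\sqrt N(V+\tau)$. Since $\sqrt N\log n\le\sqrt n$, the resulting bound is $C\eta\tau$. Together with (3.2), this proves (3.10).

For (3.11), use the envelope $1_I(X_j)\bar\rho_k(X_k)$ and the inequality $\log n/n\le\sqrt{|I|/n}$. A union bound over the $O(N^2)$ applications of (3.17) finishes the proof. ∎

## 4 Algorithm and counterexamples

### 4.1 Computing a stable fit

**Algorithm 1 (Knot insertion and deletion).**

1. Start with every grid point as an $r$-fold knot of every component.
2. Compute the additive least squares fit with the current knots.
3. If (S2) fails for some $j$ and $t$, remove one copy of $t$ from $K_j$ and go to step 2.
4. If $\|\Pi_{j,I}\xi\|^2>(2r+1)\tau^2$ for some $j$ and $I$, make the endpoints of $I$ that lie in $(0,1)$ into $r$-fold knots of $K_j$ and go to step 2.
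5. Return the fit.

The output is stable by construction. A deletion lowers (2.1), and an insertion lowers it by more than $\lambda$. The initial fit has the smallest possible residual sum of squares and a penalty below $\lambda drN$. So there are at most $drN$ insertions, and hence at most $(2r+1)drN$ deletions. Each round requires polynomially many linear least squares computations, so the algorithm uses polynomially many arithmetic operations.

The criterion decreases strictly in every round. The algorithm therefore also terminates from any other starting point, and Theorem 2.2 applies to its output.

### 4.2 Proof of Theorem 2.4

Let $\chi$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. For a power of two $M$, let $s_M(v)=(-1)^{\lfloor Mv\rfloor}$. In both parts $\mu=0$, $f_1=0$ and $f_2=\delta s_M$, and $a$ denotes a sufficiently small constant.

**(a) A rough design.** Take $M\asymp n^{1/4}$, $\delta=a\tau\sqrt M$ and
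$$\pi(u,v)=1+\nu\chi(u)s_M(v),\qquad\nu=\tfrac12M^{-1/q}.$$
The marginals are uniform, and (A) and (B$_q$) hold with $\kappa=2$. Also $\operatorname{var}_1(f_2)\le2\delta M\to0$, so (2.2) holds. Stages 1–3 and inequality (3.14) did not use (B$_q$), so they apply.

Let $\beta=\sup|e_1|$. If $\nu\beta>a\tau$, then $\beta\ge2a\tau M^{1/q}$ and we are done. Otherwise $m_2$ is within $a\tau$ of a constant.

For a Legendre function $\varphi$ of $I$, the Cauchy–Schwarz inequality and integration by parts give
$$\Big|\int\varphi s_M\Big|\le C\min\big(|I|^{1/2},M^{-1}|I|^{-1/2}\big)\le CM^{-1/2}.$$
With Bernstein's inequality, this yields $T_2(f_2)\le Ca\tau$ w.h.p. By (3.9) and (3.13), the partial residual for the second component is then a constant plus a vector of discrepancy at most $c_0\tau$. Inequality (3.6) with $J=[0,1)$ shows that $\hat f_2$ is within $C\tau$ of a constant in $L_2$. Therefore
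$$P[\chi(X_1)e]=\int\chi e_1+\nu\int s_M(\hat f_2-f_2)=\int\chi e_1-\nu\delta+O(\tau).$$
The left side is $O(\tau)$ by (3.14). Hence $\beta\ge\nu\delta-C\tau=\tau(\frac a2M^{1/2-1/q}-C)$, which proves (a).

**(b) A rough component.** Take $M\asymp n^{1/2+2\gamma}$ and $\delta=a\tau\sqrt{M/\theta}$, where $\theta$ is a small power of $1/2$ chosen after $a$. Since $q>2$, we have $\operatorname{var}_q(f_2)\le2\delta M^{1/q}\to0$ for small $\gamma$. All estimates below hold with probability tending to one.

*The knots.* Let $K_1$ be an $r$-fold knot at $\frac12$. For $1\le l<M$, define
$$U_l=\Big[\frac lM,\frac{l+\theta}M\Big),\qquad S_l=(-1)^l\sum_{i:\,X_{i2}\in U_l}\chi(X_{i1}).$$
Put an $r$-fold knot of $K_2$ at the right end of $U_l$ if $S_l>0$, and at its left end otherwise. Let $f^*$ be $f_2$ with its jumps moved to these knots.

Let $\Pi$ be the projection onto $S(K_2)$ evaluated at the second covariate, and let $Q=\mathrm{Id}-\Pi$. By (3.2), $\Pi$ is bounded in the sup-norm and $\sup|\Pi(f_2-f^*)|\le C\delta\theta$.

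Condition on the second covariate. A sub-Gaussian bound for projections of rank $rM$, with a union bound over the $2^{M-1}$ possible knot sets, gives
$$\|\Pi g(X_1)\|\le C\sqrt{M/n}\,\|g\|_2\qquad\text{for all }g\in S(K_1)\text{ with }\textstyle\int g=0. \tag{4.1}$$
The $S_l$ are conditionally independent, and each is a sum of order $\theta n/M$ random signs. By Chebyshev's inequality and (4.1), for small $\theta$,
$$\langle Qf_2,\chi\rangle=\frac{2\delta}n\sum_l(S_l)_++O\big(\delta\theta\sqrt{M/n}\big)\asymp\delta\sqrt{\theta M/n}\asymp a\tau n^{2\gamma}. \tag{4.2}$$

*The least squares fit.* For a Legendre function $\varphi$, let $\varphi^\perp$ be $\varphi$ minus its mean on each half of $[0,1)$. The variables $X_{i2}$ and $\chi(X_{i1})$ determine $Q$. Given them, the $\varphi^\perp(X_{i1})$ are independent and centered. Bernstein's inequality gives, uniformly in $\varphi$,
$$|\langle Qf_2,\varphi^\perp\rangle|\le C\delta\sqrt{\log n/n}=o(\tau),\qquad|\langle Q\chi,\varphi^\perp\rangle|\le C\sqrt{\log n/n}. \tag{4.3}$$
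Conditioning on the whole design gives $|\langle Q\epsilon,\varphi^\perp\rangle|+|\langle Q\epsilon,\chi\rangle|+T_2(\epsilon)\le a\tau$, provided the constant in $\lambda$ is large.

Consider the least squares fit with knots $K_1$ and $K_2$. Absorb all constants into $\hat f_2$, and write $\hat f_1=\beta\chi+g$, where $g$ has mean zero on each half. Then $\xi=Q(f_2+\epsilon-\beta\chi-g)$.

By (4.1), the normal equations for $(\beta,g)$ are uniformly well conditioned. So (4.2) and (4.3) give $|\beta|\le C\tau n^{2\gamma}=o(1)$. The equation $\langle\xi,g\rangle=0$ now yields $\|g\|\le Ca\tau$. The equation $\langle\xi,\chi\rangle=0$ then yields $\beta\asymp a\tau n^{2\gamma}$. Thus $\sup|e_1|\ge n^\gamma\tau$ under any centering.

*Stability.* Condition (S1) holds by construction. Since $\varphi-\varphi^\perp\in S(K_1)$, we have $\langle\xi,\varphi(X_1)\rangle=\langle\xi,\varphi^\perp(X_1)\rangle$. Hence $T_1(\xi)\le Ca\tau$.

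Next put $z=f_2-f^*+\epsilon-\hat f_1(X_1)$, so that $\xi=Qz$ and $\hat f_2-f^*=\Pi z$. Hoeffding's inequality, applied to a basis of the mean-zero part of $S(K_1)$, gives $T_2(\hat f_1(X_1))=o(\tau)$. On each knot interval of $K_2$, the norm of $f_2-f^*$ is at most $C\delta\sqrt{\theta/M}=Ca\tau$. So $\|\Pi_{2,I}z\|\le Ca\tau$ whenever $I$ lies in one knot interval.

It follows that $\hat f_2-f^*$ has norm at most $Ca\tau$ on each knot interval. Since $\xi$ is orthogonal to the polynomials on whole knot intervals, only the two ends of an interval contribute to its discrepancy. Hence $T_2(\xi)\le Ca\tau$. For small $a$, this proves (S3).

Finally, removing one copy of an $r$-fold knot forces continuity there. By (3.2), the distance in (S2) is at least $c\beta-Ca\tau$ for the first component. For the second it is at least $c\delta/\sqrt M-Ca\tau=(c\theta^{-1/2}-C)a\tau$. Both exceed $\tau$ for small $\theta$ and large $n$. ∎

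## 5 Concluding remarks

**The global minimizer.** Theorem 2.4(a) applies to the global minimizer of (2.1), whereas part (b) exhibits only one bad stable fit. We do not know whether the condition on $D$ is needed for the global minimizer. Both parts concern this estimator and are not minimax lower bounds.

**Stepwise algorithms.** The classical procedures [8, 9, 22] add knots one at a time, and their output need not satisfy (S3). Theorem 2.2 applies after their knots are rounded to the grid and steps 2–5 of Algorithm 1 are run. With this modification, variable-knot splines attain a pointwise form of the ideal spatial adaptation of [6], one component at a time.

**Growing dimension.** Our constants depend on $d$. It is open whether the local oracle property holds in sparse additive models with $d\gg n$, where the approach of [12] uses debiasing. It is also open whether it holds with a nonlinear link, as in the generalized additive models of [7].
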